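# POSITIVE MULTIPLIERS FOR THE ABSTRACT CONVEX PROGRAM: THE SHARP DIMENSION BOUND FOR PROPER SEMIALGEBRAIC LIFTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Facial reduction supplies a Lagrange multiplier for the convex program

$$(P)\qquad \mu=\inf\{p(x): g(x)\in -S,\ x\in\Omega\}$$

without a constraint qualification, but the multiplier may be non-negative only on a face of $S$. We ask when positivity can be restored by slack variables that depend on $S$ alone. We prove that every closed convex semialgebraic cone of dimension at most five is a proper linear image of a closed convex semialgebraic cone $K$ which retracts linearly onto each face of $S$. Every program with finite value over such a cone, or over a finite product of them, then has a multiplier that is non-negative on all of $K$. The bound is sharp: an explicit cone of dimension six has no proper semialgebraic lift with this multiplier property.

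*2020 Mathematics subject classification:* primary 90C25; secondary 52A20, 14P10.

*Keywords:* Lagrange multipliers, facial reduction, nice cones, projectionally exposed cones, lifts, semialgebraic sets, Chebyshev systems.

## 1. Introduction

Borwein and Wolkowicz (1981) characterized optimality for (P) by a multiplier in the dual of the minimal face $S^f$. For a closed cone, their Corollary 4.2 shows that the multiplier can always be taken in $S^+$ precisely when $F^+=S^++F^\perp$ for each face $F$. Such cones are now called *nice* (Pataki (2013)). Their Remark 4.1 gives a sufficient condition, that $S$ be *projectionally exposed*: some linear projection maps $S$ onto each face.

Both properties can fail in dimension three. In that dimension they are equivalent to facial exposure (Poole and Laidacker (1988)). In dimension four facial exposure no longer suffices (Roshchina (2014)), although the stronger property of amenability does (Lourenço, Roshchina and Saunderson (2022)).

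These results concern the cone as it is given. One may also write $S=\pi(K)$ and replace the constraint by $g(x)+\pi z=0$, $z\in K$. This is a lift in the sense of Gouveia, Parrilo and Thomas (2013). We ask whether one lift can make the multipliers positive for all programs over $S$ at once. We require it to be *proper*, so that bounded constraint values have bounded slack variables. Scheiderer (2018a) proved that planar convex semialgebraic sets have semidefinite lifts, which gives lifts by nice cones in dimension three. Semidefinite lifts need not exist in high dimensions (Scheiderer (2018b)).

Our main result, Theorem 5.1, constructs a proper semialgebraic lift for every closed convex semialgebraic cone of dimension at most five, with no hypothesis on its faces. Each face is the image of the lifting cone under a linear map which agrees with $\pi$ over that face. Theorem 7.1 shows that in dimension six even scalar multipliers cannot always be made positive by a proper semialgebraic lift.

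The results have two limits. We control the faces of $K$ lying over faces of $S$, but do not prove that $K$ is nice or spectrahedral. In particular, we do not decide whether all closed convex semialgebraic subsets of $\mathbf R^4$ have semidefinite lifts. Also, Theorem 7.1 says nothing about improper or non-semialgebraic lifts.

Section two gives the definitions. Section three reduces the construction to one-parameter families of faces, and section four treats these families by Hermite interpolation. Section five contains the main theorem and the multiplier rule. Section six covers product orderings and vector objectives, and section seven proves sharpness.

## 2. Preliminaries

In (P), $\Omega$ is a convex subset of a locally convex space and $p$ is a convex functional, finite on the non-empty feasible set. The cone $S$ is closed and convex in a finite dimensional space $Y$, and $g$ is $S$-convex on $\Omega$. We write $S^+$ for the dual cone and $S^f$ for the smallest face of $S$ containing $-g(x)$ for every feasible $x$.

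We use Theorem 4.1 of Borwein and Wolkowicz (1981): if $\mu$ is finite, there is $\lambda\in(S^f)^+$ with

$$p(x)+\lambda g(x)\geqslant\mu\qquad\text{for all }x\in\Omega\cap g^{-1}(S^f-S).\tag{2.1}$$

**DEFINITION 2.1.** A *lift* of $S$ is a closed convex cone $K$ in a finite dimensional space $Z$, together with a linear map $\pi:Z\to Y$ such that $\pi(K)=S$. For a face $F$ of $S$ put $K_F=K\cap\pi^{-1}(F)$. The lift is

(a) *proper* if $K\cap\ker\pi=\{0\}$, or equivalently if $\|z\|\leqslant C\|\pi z\|$ on $K$ for some $C$;

(b) *positive* if for every face $F$ and every $\lambda\in F^+$ there is $\kappa\in K^+$ with $\kappa=\lambda\pi$ on $K_F$;

(c) *retractive* if for every face $F$ there is a linear map $P_F:Z\to Y$ with

$$P_F(K)\subset F,\qquad P_F=\pi\ \text{ on }K_F.\tag{2.2}$$

A retractive lift is positive: take $\kappa=\lambda P_F$. Any lift by a nice cone is also positive. The identity lift is positive exactly when $S$ is nice, and retractive exactly when $S$ is projectionally exposed.

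**EXAMPLE 2.1.** Let $S_1=\{s\in\mathbf R^3:2s_1s_2\geqslant s_3^2,\ s_1,s_2\geqslant0\}$ and $S=S_1+\mathbf R_+(1,0,1)$. The functional $\lambda=(0,0,1)$ is non-negative on the face $F=S\cap\{s_2=0\}$, but agrees there with no member of $S^+$ (Borwein and Wolkowicz (1981), Example 4.1). Take $K=S_1\times\mathbf R_+$ and $\pi(s,t)=s+t(1,0,1)$. On $K_F$ we have $s_3=0$, so $\lambda\pi$ agrees there with the positive functional $t$.

We use the following standard facts about semialgebraic sets (Bochnak, Coste and Roy (1998), van den Dries (1998)).

* First order definitions preserve semialgebraicity. Selections, and representatives of equivalence classes, can be chosen semialgebraically.
* Analytic cell decompositions exist, and dimension is additive along fibres of constant dimension.
* The number of connected components is bounded in a semialgebraic family.
* If $M\neq\emptyset$, then $\dim(\overline M\setminus M)<\dim M$.
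* In a one-parameter family, closure commutes with passage to a fibre for all but finitely many parameters.
* A semialgebraic function of $a>0$ is bounded by a power of $1/a$ near $0$.

The next lemma is of a kind familiar from smooth parametrization; compare Pila and Wilkie (2006).

**LEMMA 2.1.** *Let $f:(\alpha,\beta)\times(0,c)\to\mathbf R^N$ be bounded and semialgebraic, and let $k\geqslant0$. For all but finitely many $a\in(\alpha,\beta)$ there is $\eta>0$ such that $f$ is analytic on $(a-\eta,a+\eta)\times(0,\eta)$ and $f,\partial_1f,\dots,\partial_1^kf$ extend continuously to $(a-\eta,a+\eta)\times[0,\eta)$.*

**PROOF.** We may take $N=1$. After deleting finitely many values of $a$, the function $f$ is analytic on a set $V=\{(a,\xi):0<\xi<\eta(a)\}$, with $\eta$ continuous, positive and semialgebraic.

Let $\varphi$ be continuous and semialgebraic on $V$. The cluster values of $\varphi/(1+|\varphi|)$ at $(a,0)$ form an interval. These intervals lie in the frontier of its graph, which has dimension at most one. So all but finitely many of them are points. Thus, outside a finite set of $a$, the function $\varphi$ extends continuously to $\xi=0$ with values in $[-\infty,\infty]$.

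Suppose that $\varphi$ is analytic and that its boundary values are finite outside a finite set. If those of $\partial_1\varphi$ were infinite for infinitely many $a$, they would be infinite on an interval. On a suitable compact subinterval $|\partial_1\varphi|$ would tend uniformly to infinity as $\xi\downarrow0$ while $\varphi$ stayed bounded. This contradicts the mean value theorem. The lemma follows by induction on $k$. ∎

## 3. Resolution of faces

In this section and the next, $B\subset\mathbf R^n$ is a compact convex semialgebraic set with interior, and $n\leqslant4$. Put $\hat x=(1,x)$. For a non-empty face $F$ of $B$, let $\hat F$ be the cone generated by $\{\hat x:x\in F\}$. These cones and $\{0\}$ are the faces of $\hat B$. We write $\operatorname{ext}$ for the set of extreme points and $\operatorname{ri}$ for the relative interior.

**DEFINITION 3.1.** A family $\mathcal F$ of faces of $B$ is *resolved on* a semialgebraic set $M\subset B$ if there are a bounded semialgebraic map $w:M\to\mathbf R^N$ and linear maps $P_F:\mathbf R^{n+1}\times\mathbf R^N\to\mathbf R^{n+1}$, for $F\in\mathcal F$, such that

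$$P_F(\hat x,w(x))\in\hat F\qquad\text{for all }x\in M,\tag{3.1}$$

$$P_F(\hat x_j,w(x_j))\to\hat x\qquad\text{whenever }x_j\in M,\ x_j\to x\in F.\tag{3.2}$$

The family is *resolved* if it is resolved on $\operatorname{ext}B$.

The map $w$ need not be continuous, and no uniform bound on the $P_F$ is required. A finite union of resolved families is resolved, by placing the maps $w$ side by side.

**PROPOSITION 3.1.** *If the family of all non-empty faces of $B$ is resolved, then $\hat B$ has a proper retractive semialgebraic lift.*

**PROOF.** Let $Z_0$ be the closure of $\{(\hat x,w(x)):x\in\operatorname{ext}B\}$, let $K$ be the convex cone it generates, and let $\pi$ be the projection onto $\mathbf R^{n+1}$. The set $Z_0$ is compact and its points have first coordinate $1$. Hence $K$ is closed and the lift is proper. Clearly $K$ is semialgebraic and $\pi(K)=\hat B$.

By (3.1), $P_F(K)\subset\hat F$. Since $\hat F$ is a face, $K_{\hat F}$ is generated by the points of $Z_0$ lying over $F$. At these points $P_F=\pi$, by (3.2). For the face $\{0\}$ use the zero map. ∎

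**LEMMA 3.1.** *Suppose that $\mathcal F$ is resolved on a set $M$ containing $\operatorname{ext}F$ for every $F\in\mathcal F$. Then $\mathcal F$ is resolved. In particular, every finite family is resolved.*

**PROOF.** Let $C$ be the convex hull of the closure of the graph of $w$. As in the preceding proof, for $(x,v)\in C$ we have $P_F(\hat x,v)\in\hat F$, and $P_F(\hat x,v)=\hat x$ if $x\in F$.

The projection $B'$ of $C$ to $\mathbf R^n$ contains every $F\in\mathcal F$. For $x\in B$, let $r(x)$ be the nearest point of $B'$, and choose $v(x)$ semialgebraically with $(r(x),v(x))\in C$. The expression $P_F((1,r(x)),v(x))$ is linear in $(\hat x,r(x),v(x))$ and lies in $\hat F$. If $x_j\to x\in F$, every cluster point of $(r(x_j),v(x_j))$ is a point of $C$ over $x$. So the bounded map $(r,v)$ resolves $\mathcal F$ on all of $B$.

A single face $F$ is resolved on $M=F$ by $w=0$ and $P_F(\hat x,0)=\hat x$. ∎

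Let $E$ be the closure of $\operatorname{ext}B$.

**LEMMA 3.2.** *The family of faces $F$ for which $E\cap F$ is finite is resolved.*

**PROOF.** Since $E\cap F=E\cap\operatorname{aff}F$, these finite sets have at most $m$ points, for some $m$. Let $w(x)$ list the monomials of degree at most $2m$. If $E\cap F=\{e_1,\dots,e_k\}$, choose polynomials $l_i$ of degree less than $m$ with $l_i(e_j)=\delta_{ij}$, and put

$$P_F(\hat x,w(x))=\sum_i l_i(x)^2\,\hat e_i.$$

Then (3.1) is clear. A limit in $F$ of extreme points of $B$ is one of the $e_i$, which gives (3.2). ∎

**LEMMA 3.3.** *Apart from finitely many, the faces $F$ with $E\cap F$ infinite belong to finitely many injective semialgebraic families $(F_a)_{0<a<1}$. Each family consists of edges or of two dimensional faces, and the latter kind occurs only when $n=4$.*

**PROOF.** Choose semialgebraically one point in the relative interior of each face. Let $T_k$ be the set of points chosen in faces of dimension $k<n$. Relative interiors of distinct faces are disjoint, and those of proper faces lie in the boundary of $B$. Hence

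$$k+\dim T_k\leqslant n-1.\tag{3.3}$$

So there are finitely many faces of dimension at least three. Also $\dim T_2\leqslant1$, with equality possible only for $n=4$.

Let $T_1'$ consist of the points chosen in edges $F$ with $E\cap F$ infinite. The corresponding sets $E\cap\operatorname{ri}F$ are disjoint and one dimensional. They lie in $E\setminus\operatorname{ext}B$, which has dimension at most two. Thus $\dim T_1'\leqslant1$. Now decompose $T_1'$ and $T_2$ into points and arcs. ∎

## 4. One-parameter families of faces

Let $(F_a)_{0<a<1}$ be an injective semialgebraic family of faces. For each of the two kinds in Lemma 3.3 we show that $\{F_a:0<a\leqslant\delta\}$ is resolved when $\delta$ is small.

**PROPOSITION 4.1.** *If the $F_a$ are edges, then $\{F_a:0<a\leqslant\delta\}$ is resolved for some $\delta>0$.*

**PROOF.** For small $\delta$ write $F_a=[e_0(a),e_1(a)]$, with $e_0,e_1$ semialgebraic and extending continuously to $[0,\delta]$. The segment $L=[e_0(0),e_1(0)]$ meets $\operatorname{ri}F_a$ for at most three values of $a$, since each endpoint of $L$, and also $\operatorname{ri}L$, lies in the relative interior of a single face. Decrease $\delta$ to exclude these values.

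Let $M$ be the union of the $F_a$, $0<a\leqslant\delta$. For $x=(1-\tau)e_0(b)+\tau e_1(b)\in F_b$ put

$$v(x)=(v_0(x),v_1(x))=b\left(\sqrt{1-\tau}-(1-\tau),\ \sqrt\tau-\tau\right).$$

This is well defined: it vanishes at endpoints, and any other point of $M$ determines $b$ and $\tau$.

We claim that $v$ is continuous on $M$. Let $x_j\to x\in F_a$, and pass to a subsequence along which the parameters $(b_j,\tau_j)$ converge to $(b,\tau)$. If $b=0$ or $\tau\in\{0,1\}$, then $x$ lies in $L$ or in $\operatorname{ext}B$. So $x$ is an endpoint of $F_a$, and $v(x_j)\to0=v(x)$. Otherwise $x\in\operatorname{ri}F_b$, so $b=a$ and again $v(x_j)\to v(x)$.

Let $\tau_a$ be an affine function on $\mathbf R^n$ which equals $\tau$ on $F_a$. The expression

$$\left(1-\tau_a(x)+\frac{v_0(x)}a\right)^2\hat e_0(a)+\left(\tau_a(x)+\frac{v_1(x)}a\right)^2\hat e_1(a)$$

lies in $\hat F_a$, is continuous on $M$, and equals $\hat x$ on $F_a$. It is linear in the monomials of degree at most two in $(x,v(x))$. Lemma 3.1 now applies. ∎

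For the rest of this section $n=4$ and the $F_a$ have dimension two. The difficulty is that their shapes vary with $a$ and that different faces may touch. We work on an interval $J=(0,c)$, decreasing $c$ finitely often.

**LEMMA 4.1.** *For small $c$ there are linear functionals $q_a\in\hat B^+$, analytic and semialgebraic in $a\in J$, with $F_a=\{x\in B:q_a\hat x=0\}$ and with the following properties. Write $h_x(a)=q_a\hat x$, and let $W$ be the span of the functions $h_x$, $x\in B$. Put $d=\dim W$, so that $d\leqslant5$.*

(a) *A non-zero member of $W$ has at most four zeros in $J$, counted with multiplicity.*

(b) *A non-constant member of $W$ has at most two local minimizers in $J$. It has at most one if $d\leqslant4$ or if it has a fourfold zero.*

**PROOF.** A non-exposed two dimensional face lies in a three dimensional face. By (3.3) there are finitely many of the latter. By (3.3) with $n=3$, each has finitely many two dimensional faces. So $F_a$ is exposed for small $a$.

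Choose exposing functionals semialgebraically, normalized to equal $1$ at a fixed interior point of $B$. They are analytic for small $a$, and $W$ contains the constants.

Let $g_1,\dots,g_{d-1}$ be a basis of $\{h':h\in W\}$. The Wronskians of the initial segments of this basis are non-zero analytic semialgebraic functions, so they have no zeros in $J$ when $c$ is small. By the Wronskian criterion for extended Chebyshev systems (Karlin and Studden (1966), Chapter XI), a non-trivial combination of the $g_i$ then has at most $d-2$ zeros, counted with multiplicity.

Rolle's theorem gives (a). For (b), note that there is a critical point between any two local minimizers, and that a fourfold zero of $h$ is a triple zero of $h'$. ∎

Put

$$F_*=\bigcap_{a\in J}F_a=\{x\in B:h_x\equiv0\}.$$

By analyticity this set does not change when $c$ decreases. It is empty, a point or an edge. If $d=5$ it is empty, because then $y\mapsto(a\mapsto q_ay)$ is injective on $\mathbf R^5$.

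Call a family of curves on an interval *controlled* if it is semialgebraic, its members are of class $C^5$, and their derivatives of orders $0,\dots,5$ are uniformly bounded on each compact subinterval.

**LEMMA 4.2.** *For small $c$ there is a controlled family of curves $T_{s,y}:J\to B$, indexed by $s\in J$ and $y\in F_s$, such that*

(a) *$T_{s,y}(s)=y$, and $T_{s,y}(a)\in F_a$ for all $a\in J$;*

(b) *if $y_j\in\operatorname{ext}F_{s_j}$, $s_j\to s\in J$ and $y_j\to y\in F_*$, then $T_{s_j,y_j}(a)\to y$ for all $a\in J$.*

**PROOF.** Take an analytic cell decomposition, with $a$ as first coordinate, of $\{(a,x):x\in\operatorname{ext}F_a\}$. Make it compatible with the sets $J\times\{e\}$, $e\in\operatorname{ext}F_*$. For small $c$ each cell projects onto $J$, and its fibres are points or arcs.

Parametrize the arcs by rescaling their free coordinate affinely to $\xi\in(0,1)$, and regard points as constant in $\xi$. By Lemma 2.1 at both ends, after decreasing $c$ we obtain finitely many maps $\Phi_i(a,\xi)$ on $J\times[0,1]$ which are continuous together with their first five derivatives in $a$. The extreme points of a planar compact convex set form a closed set, so

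$$\operatorname{ext}F_a=\bigcup_i\Phi_i(a,[0,1]).$$

Decrease $c$ so that, for each $e\in\operatorname{ext}F_*$, each of the curves $\Phi_i(\cdot,0)$ and $\Phi_i(\cdot,1)$ is identically $e$ or avoids $e$. For $0<\xi<1$ the same alternative holds by the choice of cells.

Write $y\in F_s$ semialgebraically as a convex combination $\sum_{k=1}^3\theta_k\Phi_{i_k}(s,\xi_k)$, using a single term when $y$ is extreme. Put $T_{s,y}(a)=\sum_k\theta_k\Phi_{i_k}(a,\xi_k)$. This family is controlled and satisfies (a).

For (b), pass to a subsequence with $y_j=\Phi_i(s_j,\xi_j)$ and $\xi_j\to\xi$. Then $y=\Phi_i(s,\xi)$ is an extreme point of $F_s$, and hence of $F_*$. So $\Phi_i(\cdot,\xi)\equiv y$, and (b) follows by continuity. ∎

When $d=5$, faces with arbitrarily close parameters may touch. The next lemma describes how.

**LEMMA 4.3.** *Suppose that $d=5$. There is an integer $m\geqslant1$ such that, with $\varepsilon(s)=s^{m+1}$ and $\delta$ small, one of the following holds on*

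$$N=\{(s,t):0<s<3\delta,\ |t-s|<30\,\varepsilon(s)\}\subset J^2.$$

(a) *$F_s\cap F_t=\emptyset$ whenever $s\neq t$.*

(b) *There is an analytic semialgebraic map $z:N\to B$ such that $F_s\cap F_t=\{z(s,t)\}$ for $s\neq t$, and $h_{z(s,s)}$ has a fourfold zero at $s$.*

*Put $\Gamma_s=\emptyset$ in case* (a) *and $\Gamma_s=\{z(s,t):|t-s|<2\varepsilon(s)\}$ in case* (b). *Then*

$$\{(s,x):0<s\leqslant\delta,\ x\in\operatorname{ext}F_s\setminus\Gamma_s\}\quad\text{is closed in }(0,\delta]\times\mathbf R^4.\tag{4.1}$$

**PROOF.** Decompose $\{(s,t):s<t,\ F_s\cap F_t\neq\emptyset\}$ into cells. For some $m\geqslant1$ and all small $s$, this set either contains or misses the whole region $s<t\leqslant s+s^m$. The relation $F_s\cap F_t\neq\emptyset$ is symmetric. Hence, for small $\delta$, it holds at all off-diagonal points of $N$ or at none. Suppose that it holds at all of them.

Consider the $y\in\mathbf R^5$ for which $a\mapsto q_ay$ has double zeros at $s$ and $t$, or a fourfold zero if $s=t$. They are defined by the vanishing of four divided differences, which are analytic in $(s,t)$. They form a line, since in a larger space we could impose a fifth zero, contrary to Lemma 4.1(a). Thus the line varies analytically.

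If $x\in F_s\cap F_t$ with $s\neq t$, then $h_x\geqslant0$ has double zeros at $s$ and $t$, so $\hat x$ spans the line. By compactness of $B$, the line also meets $\{1\}\times B$ when $s=t$. This defines $z$ and proves (b).

For $t\neq s$ the point $z(s,t)$ is a face of $B$, so $z(s,\cdot)$ takes its values in the relative boundary of $F_s$. It is injective by Lemma 4.1(a). That boundary is a topological circle, so $\Gamma_s$ is open in it. The set in (4.1) therefore has closed fibres, and it is closed once $\delta$ is small enough. ∎

Fix $\delta$ with $4\delta\in J$. If $d=5$, take it small enough for Lemma 4.3, and so that

$$4\varepsilon(s)\leqslant s/2,\qquad \varepsilon(a)\geqslant\varepsilon(s)/2\quad\text{whenever }s\leqslant\delta,\ |a-s|\leqslant4\varepsilon(s).\tag{4.2}$$

Put

$$I=(0,\delta],\qquad H=(0,2\delta],\qquad M=\bigcup_{s\in I}\operatorname{ext}F_s.$$

We attach two *nodes* to each $x\in M$. Choose $s(x)\in I$ semialgebraically with $x\in\operatorname{ext}F_{s(x)}$; it is a minimizer of $h_x$. If $x\notin F_*$ and $h_x$ has a second local minimizer lying in $H$, call it $t(x)$. Otherwise put $t(x)=s(x)$. The nodes have the following property:

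$$x_j\in M,\ x_j\to x\in F_a\setminus F_*,\ a\in I\quad\Longrightarrow\quad\min\{|s(x_j)-a|,\ |t(x_j)-a|\}\to0.\tag{4.3}$$

Indeed, $a$ is a strict local minimizer of $h_x$, and $h_{x_j}\to h_x$ locally uniformly. So the $h_{x_j}$ have local minimizers tending to $a$. For large $j$ these are nodes, by Lemma 4.1(b).

**LEMMA 4.4.** *There is a controlled family of curves $\gamma_x:H\to B$, $x\in M$, with $\gamma_x(a)\in F_a$ for all $a\in H$, and such that for $x_j\in M$ with $x_j\to x$:*

(a) *if $a\in I$ and $x\in F_a\setminus F_*$, then $\gamma_{x_j}(a)\to x$;*

(b) *if $x\in F_*$, then $\gamma_{x_j}(a)\to x$ for every $a\in H$.*

**PROOF.** Fix a semialgebraic $C^5$ function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Write $s,t$ for the nodes of a point of $M$, and $s_j,t_j$ for those of $x_j$. In checking limits we may pass to subsequences. A controlled family is locally equicontinuous, so for (a) it is enough to find $a_j\to a$ with $\gamma_{x_j}(a_j)\to x$.

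*Case $d\leqslant4$.* Here $t=s$. If $F_*$ is empty, put $\gamma_x=T_{s,x}$. Otherwise let $r(x)$ be the point of $F_*$ nearest to $x$, and put

$$\gamma_x(a)=\chi(a/s)\,T_{s,x}(a)+(1-\chi(a/s))\,r(x).$$

The derivatives of the cut-off vanish unless $s\geqslant a/2$, so the family is controlled. Since $\gamma_x(s)=x$, assertion (a) follows from (4.3).

For (b), assume that $s_j$ converges. If the limit is $0$, then eventually $\gamma_{x_j}(a)=r(x_j)$, which tends to $x$. If the limit is positive, use Lemma 4.2(b) as well.

*Case $d=5$.* Here (b) is vacuous. We use three rules.

(i) Suppose that $x\in\Gamma_s$. By Lemma 4.1(b), $x=z(s,t)$ with $t=t(x)$ and $|t-s|<2\varepsilon(s)$. Put

$$\gamma_x(a)=\chi_1\,z(a,s+t-a)+(1-\chi_1)\,T_{s,x}(a),\qquad\chi_1=\chi\!\left(\frac{|a-s|}{2\varepsilon(s)}\right).$$

On the support of $\chi_1$ we have $|s+t-2a|\leqslant10\,\varepsilon(s)\leqslant20\,\varepsilon(a)$ by (4.2), so the first term is defined. Moreover $\gamma_x(s)=\gamma_x(t)=x$.

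(ii) Suppose that $x\notin\Gamma_s$ and $|t-s|\geqslant\varepsilon(s)$. Let $y$ be the point of $F_t$ nearest to $x$, and put

$$\gamma_x(a)=\chi_2\,T_{s,x}(a)+(1-\chi_2)\,T_{t,y}(a),\qquad\chi_2=\chi\!\left(\frac{2|a-s|}{\varepsilon(s)}\right).$$

Then $\gamma_x(s)=x$ and $\gamma_x(t)=y$.

(iii) Suppose that $x\notin\Gamma_s$ and $|t-s|<\varepsilon(s)$. Put $\gamma_x=T_{s,x}$.

In each case $\gamma_x(a)\in F_a$. Let $a$ range over a compact subset of $H$. Then $s$ is bounded away from zero on the supports of $\chi_1$ and $\chi_2$, and the argument of $z$ in (i) stays in a compact subset of $N$. So the family is controlled.

To prove (a), assume that all $x_j$ fall under the same rule and, by (4.3), that $s_j\to a$ or $t_j\to a$. If $s_j\to a$ we are done, since $\gamma_{x_j}(s_j)=x_j$. Suppose that $t_j\to a$.

Under rule (i), $\gamma_{x_j}(t_j)=x_j$. Under rule (ii),

$$\|\gamma_{x_j}(t_j)-x_j\|\leqslant\|T_{a,x}(t_j)-x_j\|\to0.$$

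Under rule (iii), assume that $s_j\to\sigma\in[0,\delta]$. Then $|a-\sigma|\leqslant\varepsilon(\sigma)$, so $\sigma>0$. By (4.1), $x\in\operatorname{ext}F_\sigma\setminus\Gamma_\sigma$. If $\sigma\neq a$, then $x\in F_\sigma\cap F_a$ forces $x=z(\sigma,a)\in\Gamma_\sigma$, a contradiction. So $s_j\to a$, and we are done. ∎

The curves $\gamma_x$ may span an infinite dimensional space. We now replace them by polynomials of bounded degree.

**PROPOSITION 4.2.** *The family $\{F_a:a\in I\}$ is resolved.*

**PROOF.** The supremum of $\|\gamma_x^{(i)}(a)\|$ over $x\in M$ and $0\leqslant i\leqslant5$ is semialgebraic in $a$ and bounded on compact subsets of $H$. So it is at most $Ca^{-\nu}$ for some integer $\nu\geqslant0$. Put

$$\omega(a)=a^{\nu+5},\qquad f_x(a)=\omega(a)(\gamma_x(a)-x).$$

The derivatives of $f_x$ of orders $0,\dots,5$ are bounded on all of $H$, uniformly in $x$.

Let $Q_x$ be the cubic Hermite interpolant of $f_x$ at $s,s,t,t$, where $s=s(x)$ and $t=t(x)$. Put

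$$\psi_x(a)=C_x(a-s)^2(a-t)^2,\qquad C_x=\sup_H\|f_x^{(4)}\|.$$

The interpolation error formula gives

$$\|f_x(a)-Q_x(a)\|\leqslant\psi_x(a)\qquad(a\in H).\tag{4.4}$$

Let $w(x)$ list the coefficients of $Q_x$ and $\psi_x$. This map is semialgebraic. It is bounded, because divided differences are bounded by derivatives even when the nodes coalesce.

Fix $a\in I$, and let $x_j\in M$ tend to $x\in F_a$. We claim that

$$\psi_{x_j}(a)\to0,\qquad Q_{x_j}(a)\to0.\tag{4.5}$$

If $x\notin F_*$, the first limit follows from (4.3). If $x\in F_*$, then $f_{x_j}\to0$ pointwise on $H$ by Lemma 4.4(b). The uniform $C^5$ bound and the Arzelà–Ascoli theorem then give $C_{x_j}\to0$, and the first limit holds again. In both cases $f_{x_j}(a)\to0$ by Lemma 4.4, so (4.4) gives the second limit.

Let $\Pi_a$ be the orthogonal projection of $\mathbf R^5$ onto the span of $\hat F_a$. Choose $u_a\in\operatorname{ri}\hat F_a$ such that $\hat F_a$ contains the closed unit ball about $u_a$ in that span. Define

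$$P_{F_a}(\hat x,w(x))=\Pi_a\!\left(1,\ x+\frac{Q_x(a)}{\omega(a)}\right)+\frac{\psi_x(a)}{\omega(a)}\,u_a.\tag{4.6}$$

This is linear in $(\hat x,w(x))$, and it equals

$$(1,\gamma_x(a))+\frac1{\omega(a)}\Big[\Pi_a\big(0,\ Q_x(a)-f_x(a)\big)+\psi_x(a)\,u_a\Big].$$

The bracket lies in $\hat F_a$ by (4.4), so (3.1) holds. Property (3.2) follows from (4.5) and (4.6). Thus the family is resolved on $M$, and Lemma 3.1 completes the proof. ∎

## 5. A general multiplier theorem

**THEOREM 5.1.** *Every closed convex semialgebraic cone $S$ of dimension at most five has a proper retractive semialgebraic lift. The same holds whenever $\dim S-\dim(S\cap-S)\leqslant5$.*

**PROOF.** Write $S=L\oplus S_0$, with $L$ a subspace and $S_0$ pointed. A lift $K_0$ of $S_0$ with the stated properties gives such a lift $L\times K_0$ of $S$. Pointed cones of dimension at most one need no lifting. So we may assume that $S=\hat B$, with $B$ as in section three.

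Let $(F_a)_{0<a<1}$ be one of the families of Lemma 3.3. For each $a_0\in[0,1]$, apply Proposition 4.1 or 4.2 to the families $F_{a_0\pm a}$, where defined, and Lemma 3.1 to $F_{a_0}$ if $0<a_0<1$. It follows that the faces with parameter in some neighbourhood of $a_0$ are resolved. By compactness of $[0,1]$, the whole family is resolved.

Lemmas 3.1, 3.2 and 3.3 now show that the family of all non-empty faces is resolved, and Proposition 3.1 applies. ∎

Positivity of a lift is exactly the property needed for a multiplier rule. Given (P) and a lift $(K,\pi)$ of $S$, put $G=K_{S^f}$ and

$$D=\{(x,z)\in\Omega\times(G-G):g(x)+\pi z=0\}.$$

**THEOREM 5.2.** *Let $(K,\pi)$ be a positive lift of $S$, for instance one given by Theorem* 5.1, *and suppose that $\mu$ is finite.*

(a) *There is $\kappa\in K^+$ with*

$$p(x)-\kappa z\geqslant\mu\qquad\text{for all }(x,z)\in D.\tag{5.1}$$

*Consequently $\mu=\max_{\kappa\in K^+}\inf_{(x,z)\in D}\,(p(x)-\kappa z)$.*

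(b) *Let $x_0\in\Omega$ and $z_0\in K$ satisfy $g(x_0)+\pi z_0=0$. Then $x_0$ is optimal if and only if there is $\kappa\in K^+$ such that $\kappa z_0=0$ and $(x_0,z_0)$ minimizes $p(x)-\kappa z$ on $D$.*

*Conversely, a lift for which* (a) *holds for all linear $p$ and $g$ with $\mu$ finite is positive.*

**PROOF.** (a) Take $\lambda$ from (2.1), and $\kappa\in K^+$ with $\kappa=\lambda\pi$ on $G$. For $(x,z)\in D$ we have $g(x)\in S^f-S^f$ and $\kappa z=-\lambda g(x)$. This gives (5.1). Every feasible $x$ has a slack variable $z\in G$, and then $p(x)-\kappa z\leqslant p(x)$ for all $\kappa\in K^+$. The duality formula follows.

(b) Note that $z_0\in G$. If $x_0$ is optimal, then (5.1) at $(x_0,z_0)$ forces $\kappa z_0=0$, and $(x_0,z_0)$ is a minimizer. In the other direction, each feasible $x$ with slack variable $z\in G$ satisfies $p(x)\geqslant p(x)-\kappa z\geqslant p(x_0)$.

For the converse, let $F$ be a face and $\lambda\in F^+$. Take $\Omega=F-F$, $g(x)=-x$ and $p=\lambda$. Then $S^f=F$ and $\mu=0$. Now (5.1) says that $\lambda\pi-\kappa$ is non-negative on the subspace $K_F-K_F$, so it vanishes there. ∎

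A retractive lift also restores facial exposure, and it gives a linear error bound like the one defining amenability in Lourenço (2021).

**COROLLARY 5.1.** *Let $(K,\pi)$ be a retractive lift of $S$, and let $F$ be a face of $S$. Then $K_F$ is an exposed face of $K$, and*

$$\operatorname{dist}(\pi z,F)\leqslant\|P_F\|\operatorname{dist}(z,K)\qquad\text{for all }z\in K_F-K_F.$$

**PROOF.** Choose faces $S=F_0\supset F_1\supset\dots\supset F_k=F$, with $F_i$ exposed in $F_{i-1}$ by $\lambda_i$. Put $\kappa=\sum_i\lambda_iP_{F_{i-1}}$. Each summand is non-negative on $K$ and vanishes on $K_F$. If $z\in K$ and $\kappa z=0$, then (2.2) gives $z\in K_{F_i}$ by induction on $i$. So $\kappa$ exposes $K_F$. The inequality follows from $P_Fz=\pi z$ and $P_F(K)\subset F$. ∎

## 6. Product orderings and vector optimization

The dimension bound applies to each block of constraints separately.

**COROLLARY 6.1.** *A finite product of closed convex semialgebraic cones, each of dimension at most five, has a proper retractive semialgebraic lift. Hence Theorem* 5.2 *and Corollary* 5.1 *apply to it.*

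**PROOF.** The faces of a product are the products of faces. Take the product of the lifts and of the maps $P_F$. ∎

For an objective with values in a space ordered by a cone $C$, section five of Borwein and Wolkowicz (1981) replaces $\lambda$ by a linear operator $T$ with $T(S^f)\subset C$. A retractive lift makes such operators positive as well.

**COROLLARY 6.2.** *Let $(K,\pi)$ be a retractive lift of $S$. Suppose that $T$ is linear, that $T(S^f)\subset C$, and that $p(x)+Tg(x)\geqslant_C p(x_0)$ on $\Omega\cap g^{-1}(S^f-S)$. Then there is a linear operator $U$ with $U(K)\subset C$ and*

$$p(x)-Uz\geqslant_C p(x_0)\qquad\text{for all }(x,z)\in D.$$

**PROOF.** Take $U=TP_{S^f}$. On $D$ we have $Uz=T\pi z=-Tg(x)$. ∎

## 7. A cone of dimension six

The argument below combines a semialgebraic selection with smoothness at a generic point. That idea goes back to the obstructions to semidefinite lifts in Scheiderer (2018b) and Fawzi (2021). Here the generic point is on the boundary of the parameter domain, where two contact points of a face come together.

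Let $S\subset\mathbf R^6$ be the convex cone generated by the vectors

$$v(s,t)=\big(1,\ s,\ t,\ s^2+4st+t^2,\ s^2t+st^2,\ s^2t^2\big),\qquad0\leqslant s\leqslant t\leqslant1.\tag{7.1}$$

It is closed, pointed, semialgebraic and of dimension six.

**THEOREM 7.1.** *This cone has no proper positive semialgebraic lift. Consequently, every closed convex semialgebraic cone of dimension at most $k$ has a proper positive semialgebraic lift if and only if $k\leqslant5$. The same holds with "retractive" in place of "positive".*

**PROOF.** For $0<a<1$ we have

$$(a-s)^2(a-t)^2=a^4-2a^3(s+t)+a^2(s^2+4st+t^2)-2a(s^2t+st^2)+s^2t^2.$$

This is a non-negative linear functional of $v(s,t)$. It exposes the face $F_a$ generated by the vectors (7.1) with $s=a$ or $t=a$. The functional $\lambda_a$ defined by $\lambda_av(s,t)=t-a$ belongs to $F_a^+$, because $s\leqslant t$.

Suppose that $(K,\pi)$ is a proper positive semialgebraic lift. Choose a semialgebraic map $\zeta:(0,\tfrac12)^2\to K$ with $\pi\zeta(u,y)=v(u,u+y)$. It is bounded, since the lift is proper. By Lemma 2.1 there are $a$ and $\eta>0$ such that $\zeta$ is analytic, with $\partial_u^2\zeta$ bounded, on $(a-\eta,a+\eta)\times(0,\eta)$.

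Take $\kappa\in K^+$ with $\kappa=\lambda_a\pi$ on $K_{F_a}$, and put $\varphi=\kappa\zeta\geqslant0$. For $0<y<\eta$, both $v(a-y,a)$ and $v(a,a+y)$ lie in $F_a$. Therefore

$$\varphi(a-y,y)=0,\qquad\varphi(a,y)=y.$$

The first equation and $\varphi\geqslant0$ give $\partial_u\varphi(a-y,y)=0$. Taylor's formula in $u$ then gives $y=\varphi(a,y)\leqslant Cy^2$ with $C$ independent of $y$. This is impossible for small $y$.

The remaining assertions follow from Theorem 5.1. ∎

## References

J. Bochnak, M. Coste and M.-F. Roy (1998), *Real algebraic geometry* (Springer-Verlag).

J. M. Borwein and H. Wolkowicz (1981), "Characterization of optimality for the abstract convex program with finite dimensional range", *J. Austral. Math. Soc. Ser. A* **30**, 390–411.

L. van den Dries (1998), *Tame topology and o-minimal structures* (Cambridge University Press).

H. Fawzi (2021), "The set of separable states has no finite semidefinite representation except in dimension 3 × 2", *Comm. Math. Phys.* **386**, 1319–1335.

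J. Gouveia, P. A. Parrilo and R. R. Thomas (2013), "Lifts of convex sets and cone factorizations", *Math. Oper. Res.* **38**, 248–264.

S. Karlin and W. J. Studden (1966), *Tchebycheff systems: with applications in analysis and statistics* (Interscience).

B. F. Lourenço (2021), "Amenable cones: error bounds without constraint qualifications", *Math. Programming* **186**, 1–48.

B. F. Lourenço, V. Roshchina and J. Saunderson (2022), "Amenable cones are particularly nice", *SIAM J. Optim.* **32**, 2347–2375.

G. Pataki (2013), "On the connection of facially exposed and nice cones", *J. Math. Anal. Appl.* **400**, 211–221.

J. Pila and A. J. Wilkie (2006), "The rational points of a definable set", *Duke Math. J.* **133**, 591–616.

G. D. Poole and M. Laidacker (1988), "Projectionally exposed cones in $\mathbf R^3$", *Linear Algebra Appl.* **111**, 183–190.

V. Roshchina (2014), "Facially exposed cones are not always nice", *SIAM J. Optim.* **24**, 257–268.

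C. Scheiderer (2018a), "Semidefinite representation for convex hulls of real algebraic curves", *SIAM J. Appl. Algebra Geom.* **2**, 1–25.

C. Scheiderer (2018b), "Spectrahedral shadows", *SIAM J. Appl. Algebra Geom.* **2**, 26–44.
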